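# CHAIN COLLAPSE IN LINEAR NETWORKS ON ARBITRARY DIRECTED ACYCLIC GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a linear network with positive scalar weights, a limiting routing state is known to be a chain provided that it is stable. We remove the assumptions of stability and positivity. On every directed acyclic graph with a scalar input and output, almost every gradient trajectory of growing output converges in direction to a balanced rank-one chain. Hidden widths, signs, imbalances, and path lengths are arbitrary. The proof uses a recent non-oscillation theorem for gradient trajectories. Independently of that theorem, we classify the second-order stable states at finite scale. They are chains with skip connections, and at input capacity $Q$ a skip spanning $n$ layers has squared weight at most $(4/Q)^{n-2}$. The constant four is optimal.

## 1 INTRODUCTION

A linear network on a directed acyclic graph (DAG) can compute one function through many different subnetworks. Which of them does gradient flow build?

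Anonymous (2026) answered this question for stable states of positive scalar networks. When the network is balanced and all paths have the same length, their Theorem 1 identifies the stable routing states with chains, up to the merging of twin vertices. For unequal lengths and nonzero imbalance, their Theorem 2 shows that routing converges to a fixed point on a subgraph of equal depth. That limit may be unstable, and their results do not bound how often this happens.

Our main result is that it almost never happens, even with signed matrix weights (Theorem 2). The usual center-stable manifold argument does not give this. The surviving paths may be shorter than other paths in the graph. The normalized dynamics is then singular at the limit, and edges of negligible weight can make its Jacobian unbounded. We instead compare pairs of trajectories along nearly straight curves on which the normalized Jacobian is controlled.

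We also extend the classification of stable states to mixed depth, at every finite scale (Theorem 1). Skip connections can then persist, but the active neurons still form a single sequence of layers.

Theorem 2 relies on a non-oscillation theorem from a December 2026 preprint, which we quote as Fact 1 and do not reprove. Theorem 1 and its corollary do not depend on it.

## 2 DAG NETWORKS AND CHAINS

Let $\Gamma=(\mathcal V,\mathcal E)$ be a finite simple DAG with one source $\mathsf i$ and one sink $\mathsf o$. Its edges carry real weights, and we put $w_{uv}=0$ for non-edges. The output is
$$f(w)=\sum_P w_P,\qquad w_P=\prod_{e\in P}w_e,$$
summed over paths from $\mathsf i$ to $\mathsf o$. This includes matrix weights: replacing a hidden vertex of dimension $k$ by $k$ scalar neurons changes neither the function nor the Euclidean metric.

Let $G_{uv}$ be the sum of path products from $u$ to $v$, with $G_{vv}=1$. Put $a_v=G_{\mathsf iv}$ and $b_v=G_{v\mathsf o}$. Since $f$ is affine in each weight,
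$$\partial_{uv}f=a_ub_v,\qquad \operatorname{tr}\nabla^2f=0. \tag{1}$$

**Capacities and charges.** We follow the terminology of Anonymous (2026). The *capacity* of an edge is $r_e=w_e^2$, and $Q$ is the total capacity leaving the source. The *charge* $c_v$ of a hidden vertex is its outgoing minus its incoming capacity. Along the ascent flow,
$$\dot w=\nabla f(w),\qquad \dot c_v=0,\qquad \dot Q=2f. \tag{2}$$
Gradient flow on a smooth loss $\ell(f)$ with $\ell'<0$, such as the logistic loss, traverses the whole of this curve. A squared loss with a target above the initial output follows it until the target is fitted.

**Chains.** A *layering* is a sequence of disjoint nonempty vertex sets $A_0=\{\mathsf i\},A_1,\dots,A_d=\{\mathsf o\}$ such that $\Gamma$ contains every edge from $A_{k-1}$ to $A_k$. A *profile* assigns numbers $p_v\ne0$ to these vertices, with $\sum_{v\in A_k}p_v^2=1$ and $p_{\mathsf i}=p_{\mathsf o}=1$. The associated *unit chain* of depth $d$ has weight $p_up_v$ on edges between consecutive layers and zero elsewhere. Its capacities are the product flows of Anonymous (2026).

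**Chains with skips.** A layering is *admissible* if no edge lies inside a layer and, for each $i<j$, either all or none of the edges from $A_i$ to $A_j$ are present. Merging each layer gives a *quotient* graph on $\{0,\dots,d\}$. It consists of a *backbone* $0\to1\to\dots\to d$ and *skips* $e=(i,j)$ of *span* $n_e=j-i\ge2$. Given a profile, weights $\omega$ on the quotient have the *lift*
$$w_{uv}=\omega_{ij}p_up_v\qquad(u\in A_i,\ v\in A_j),$$
with all other weights zero.

## 3 STABLE ROUTING AT EVERY SCALE

A *routing state* is a nonzero weight vector satisfying
$$\nabla f(w)=\lambda w,\qquad \lambda>0. \tag{3}$$
At such a state, the *usage* $\pi_e=w_e\partial_ef/f$ of each edge equals $r_e/Q$. Put $M=\nabla^2f/\lambda-I$. We call the state *stable* if
$$\xi^TM\xi\le0\qquad\text{for all }\xi\perp w. \tag{4}$$
This is the second-order necessary condition for maximizing output at fixed norm. It holds at every Lyapunov stable state of gradient ascent on a sphere.

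**Theorem 1 (Stable states on an arbitrary DAG).**

*(a) A routing state is stable if and only if it is the lift of a positive stable routing state $\omega$ on the quotient of an admissible layering, and every vertex $z$ outside the layers satisfies*
$$\Big(\sum_{u\to z}a_u^2\Big)\Big(\sum_{z\to v}b_v^2\Big)\le\lambda^2. \tag{5}$$

*(b) In a positive stable routing state of a quotient, every skip satisfies*
$$\boxed{\ \omega_e^2\le(4/Q)^{\,n_e-2}.\ } \tag{6}$$

*(c) For each $Q\ge25$, every quotient has exactly one positive stable routing state with input capacity $Q$. Its backbone capacities lie in $[Q-3,Q]$.*

Appendices A and B give the proof. None of the constants depends on the graph, its depth, or its width. The constant four and the exponent in (6) are optimal; the threshold $25$ is not optimized.

**Equal depth.** If all paths have the same length, there are no skips. A vertex outside the layers can only connect some $A_{k-1}$ to $A_{k+1}$, so (5) holds automatically. By (c) and homogeneity, the stable states are exactly the positive multiples of unit chains. This recovers the states in Theorem 1 of Anonymous (2026).

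**Finite targets.** With weight decay, the classification describes the endpoints of training. In the next statement only, the input and output may have any dimensions, and $F_w$ denotes the end-to-end matrix.

**Corollary 1.** *Let $\ell$ be real analytic and bounded below, and let $\mu>0$. From almost every initialization, gradient flow on $\ell(F_w)+\frac\mu2\|w\|^2$ converges to a point with the following property. If $\operatorname{rank}F_w\le1$, then either $w=0$, or the network uses a single input direction and a single output direction and is a stable routing state in those coordinates.*

For scalar outputs the rank condition always holds, whatever the data.

## 4 COLLAPSE FROM ALMOST EVERY INITIALIZATION

We now return to the flow (2), without weight decay.

**Theorem 2 (Almost-sure chain collapse).** *For Lebesgue-almost every $w(0)\in\mathbb R^{\mathcal E}$, the capacity $Q$ tends to infinity along the maximal solution of (2), and there is a unit chain $x_\star$, of some depth $d$, such that*
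$$\boxed{\ \frac{w}{\sqrt Q}\longrightarrow x_\star,\qquad \frac{f}{Q^{d/2}}\longrightarrow1.\ }$$
*No edge $u\to v$ of this chain has a parallel path $u\to z\to v$ in $\Gamma$.*

*For every charge vector $c$, the same conclusions hold for almost every initialization in the manifold $W_c^+$ of positive weights with charge $c$.*

The last sentence includes balanced positive networks, which form a null set in the full weight space. Exceptional initializations do exist: two parallel routes of depth three, with identical positive weights, remain tied forever.

**Dense and residual networks.** The condition on parallel paths determines the surviving depth in two common architectures. If every pair of layers is joined by a trainable matrix, only matrices between consecutive layers survive normalization. If trainable shortcuts bypass two-layer residual branches, all shortcuts vanish after normalization. Both statements hold almost surely under any initialization with a density, at any widths.

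**Mechanism.** Appendix C shows that every unbounded trajectory approaches a routing state on a subgraph of equal depth, regardless of signs. Appendix D shows that the normalized Jacobian of routing almost never has an expanding direction in the limit. Because $\nabla^2f$ has trace zero, this also forces the Jacobian to stay bounded. Boundedness decouples the vanishing edges from the surviving ones, and Theorem 1 applies.

## 5 RELATED WORK

**Routing and pathway competition.** Shi et al. (2022) and Saxe et al. (2022) study competition among parallel and shared pathways. Anonymous (2026) is the closest work, and we use three of its ideas: testing stability with functions of the vertex visited, expressing the Hessian through path covariance, and a threshold for pairs of dormant edges, of which (5) is the finite-scale form. Conservation of charges appears in Du et al. (2018).

**Alignment and weight decay.** Ji and Telgarsky (2019) prove rank-one alignment in fully connected linear networks. For homogeneous networks, Lyu and Li (2020) and Ji and Telgarsky (2020) obtain first-order stationary limit directions. Kumar and Haupt (2025) characterize rank-one stationary directions and observe experimentally that training selects them. Ziyin et al. (2022) and Wang and Jacot (2023) analyze regularized fully connected linear networks, and Dai et al. (2021) study minimum-norm representations in several linear architectures. Theorem 1 treats every second-order stable state on every graph.

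**Gradient trajectories.** Grandjean (2007) proves that escaping semialgebraic gradient trajectories have limiting directions. Non-oscillation is stronger, and was recently established for analytic potentials (arXiv:2612.21513) and definable potentials (arXiv:2612.33902). These results do not say which limits are typical. The saddle-avoidance theorems of Lee et al. (2019) and Bah et al. (2022) require smooth dynamics near the limit. Our substitute combines the classical invariant-cone argument with the decomposition of Kurdyka and Parusiński (2006).

## 6 CONCLUSION

Chain collapse is the typical outcome of output growth on every DAG with a scalar input and output. At finite scale, stable states differ from chains only by skips of controlled size. We give no convergence rate, and in general we do not determine which chain an initialization selects. Predictors of higher rank may require several routes and lie outside these results.

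## A NULL DIRECTIONS AND THE STRUCTURE OF STABLE STATES

Fix a routing state, so that $\lambda w_{uv}=a_ub_v$ on every edge. Multiplying by $w_{uv}$ and summing at a hidden vertex gives
$$m_v:=a_vb_v/\lambda=\sum_uw_{uv}^2=\sum_zw_{vz}^2.$$
At the terminals, $m_{\mathsf i}=m_{\mathsf o}=f/\lambda=Q$. The capacities therefore form a flow of value $Q>0$.

Call $v$ *active* if $m_v>0$, and *dormant* otherwise. A dormant vertex has zero incident weights and $a_v=b_v=0$. Every edge between active vertices has nonzero weight. Order the active hidden vertices by $u\prec v$ if a path of nonzero edges leads from $u$ to $v$.

Let $D_v$ be the coordinate projection onto the edges at $v$. Let $f_v=a_vb_v$, the sum of the path products through $v$.

**Lemma 1.** *For an active hidden vertex $v$, the vector $\eta_v=D_vw/(2m_v)$ satisfies*
$$\langle w,\eta_v\rangle=1,\qquad M\eta_v=(I-D_v)\nabla f_v/f_v. \tag{7}$$
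*Moreover, $\eta_u^TM\eta_v$ vanishes if $u,v$ are equal or incomparable, and equals $w_{uv}^2/(2m_um_v)>0$ if $v$ covers $u$.*

*Proof.* Each path through $v$ has two edges at $v$, so $\langle D_vw,\nabla f\rangle=2f_v$ identically in $w$. Differentiating gives
$$\nabla^2f\,D_vw=2\nabla f_v-D_v\nabla f.$$
Since $D_v\nabla f_v=D_v\nabla f=\lambda D_vw$, this proves (7), and hence $\eta_v^TM\eta_v=0$. If $u\ne v$ and $v\not\prec u$, then (7) gives
$$\eta_u^TM\eta_v=\frac{2a_uG_{uv}b_v-\lambda w_{uv}^2}{2\lambda m_um_v}.$$
Incomparable vertices have $G_{uv}=w_{uv}=0$. A covering pair has $G_{uv}=w_{uv}\ne0$. □

**Proof of Theorem 1(a).** Suppose first that $w$ is stable.

*Layers.* Let $u,v$ be incomparable. The vector $\eta_u-\eta_v$ lies in $w^\perp$, and the form of $M$ vanishes on it. The form is semidefinite on $w^\perp$, so $M(\eta_u-\eta_v)$ is a multiple of $w$. Pairing with $\eta_u$ shows that the multiple is zero. Thus
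$$M\eta_u=M\eta_v\qquad\text{for incomparable }u,v. \tag{8}$$

Suppose that $u\prec v$ and that $z$ is incomparable to both. Then $z$ is incomparable to every vertex between them, and hence to both members of a covering pair $u'\prec v'$. By (8), $\eta_{v'}^TM\eta_{u'}=\eta_{v'}^TM\eta_z=0$, contradicting Lemma 1.

Being equal or incomparable is therefore an equivalence relation, and its classes $A_1,\dots,A_{d-1}$ are totally ordered. Pairs in consecutive classes are covering pairs, so they are edges. Each vertex of $A_1$ receives its flow from $\mathsf i$, and each vertex of $A_{d-1}$ sends its flow to $\mathsf o$. We obtain a layering with no edge inside a layer.

*Twins.* Let $u,v\in A_k$, and let $z$ be a hidden vertex in an earlier layer. Choose a nonzero edge $z'\to z$. By (7), the corresponding coordinate of $M\eta_u$ is $a_{z'}G_{zu}/a_u$. Hence (8) gives
$$G_{zu}/a_u=G_{zv}/a_v.$$
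This also holds for $z=\mathsf i$, where both sides equal one. Since
$$G_{zu}=w_{zu}+\sum_{z''\in A_1\cup\dots\cup A_{k-1}}w_{zz''}G_{z''u},$$
it follows that $w_{zu}/a_u=w_{zv}/a_v$ for every $z$ in an earlier layer. So $u,v$ have the same active predecessors, and $b_u/a_u=b_v/a_v>0$. Reversing all edges shows that they have the same active successors. The layering is admissible.

Write $a^{(k)},b^{(k)}$ for the restrictions to $A_k$. Then $w$ is the lift with $p_v=a_v/\|a^{(k)}\|$ and $\omega_{ij}=\|a^{(i)}\|\|b^{(j)}\|/\lambda>0$.

*The Hessian of a lift.* Now let $w$ be any routing state that lifts positive weights $\omega$. A path through a dormant vertex has at least two zero edges, and a path through two dormant vertices has at least three. So $M$ is the direct sum of its block on the active subgraph, the block $-I$ on edges between dormant vertices, and one block
$$\frac1\lambda\begin{pmatrix}0&\mathbf a\mathbf b^T\\ \mathbf b\mathbf a^T&0\end{pmatrix}-I$$
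for each dormant $z$. Here $\mathbf a=(a_u)_{u\to z}$ and $\mathbf b=(b_v)_{z\to v}$ range over active neighbors. This block acts within $w^\perp$ and is negative semidefinite exactly when (5) holds.

On the active subgraph, an orthogonal change of basis in a layer preserves output and norm. We may thus place $\omega$ on one neuron per layer, which shows that $\omega$ is a routing state with the same $\lambda$ and $Q$. The other neurons of each layer become dormant twins of the chosen neuron $k$. They satisfy (5) with equality, because
$$\lambda a_k=b_k\sum_{i\to k}a_i^2,\qquad \lambda b_k=a_k\sum_{k\to j}b_j^2.$$
Applying the block decomposition again shows that $w$ is stable exactly when $\omega$ is stable and (5) holds. □

## B SKIP CAPACITIES, UNIQUENESS, AND WEIGHT DECAY

Work on a quotient. Index the backbone edge $(k-1,k)$ by $k$, and let $C_k$ be the cut of edges $(i,j)$ with $i<k\le j$. At a positive routing state, the identities $\lambda\omega_{ij}=a_ib_j$ and $\lambda m_k=a_kb_k$ give, for each skip,
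$$r_{ij}=\frac{\prod_{k=i+1}^{j}r_k}{\prod_{k=i+1}^{j-1}m_k^2}
=\frac{r_{i+1}}{m_{i+1}}\cdot\frac{r_j}{m_{j-1}}\prod_{k=i+2}^{j-1}\frac{r_k}{m_{k-1}m_k}. \tag{9}$$

**Proof of Theorem 1(b).** Let $2\le k\le d-1$, and let $\zeta$ be the restriction of $\omega$ to $C_k$. Then $\langle\omega,\zeta\rangle=\|\zeta\|^2=Q$. Each path crosses the cut once, so $\zeta^TM\zeta=-Q$.

A path through $k-1$ or $k$ crosses $C_k$ on an edge at that vertex. By (7), $\zeta^TM\eta_{k-1}=\zeta^TM\eta_k=0$. Applying (4) to $\eta_{k-1}+\eta_k-2\zeta/Q$ gives
$$\frac{r_k}{m_{k-1}m_k}-\frac4Q\le0.$$
The first two factors on the right of (9) are at most one, and (6) follows. □

**Proof of Theorem 1(c).** Put $\theta=4/Q\le0.16$. Let $\mathcal D$ be the set of skip capacities with $0<r_e\le\theta^{n_e-2}$. At most $n$ skips of span $n$ cross a cut, so on $\mathcal D$,
$$\sum_{\text{skips in }C_k}r_e\le\frac{2-\theta}{(1-\theta)^2}<3,\qquad
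\sum_{\text{skips in }C_k}n_er_e\le\frac{4-3\theta+\theta^2}{(1-\theta)^3}<6. \tag{10}$$
These capacities extend uniquely to a flow of value $Q$, with
$$r_k=Q-\sum_{\text{skips in }C_k}r_e,\qquad m_k=Q-\sum_{i<k<j}r_{ij}.$$
All these numbers lie in $[Q-3,Q]$, and so are at least $22$.

*Uniqueness.* Let $T(r)$ be the right side of (9). Since $r_k/(m_{k-1}m_k)\le1/(Q-3)\le\theta$, the map $T$ preserves $\mathcal D$.

In logarithmic coordinates $\mathcal D$ is closed and convex. Use the norm $\max_e|\delta\log r_e|/n_e$. By (10), a unit tangent vector changes each $r_k$ and $m_k$ at rate at most $6$. It therefore changes $\log T(r)_e$ at rate at most $(3n_e-2)\cdot6/22$. Thus $T$ is a contraction with constant $9/11$ and has a unique fixed point. By (b), every positive stable state gives this fixed point.

*Existence.* At the fixed point, put $\omega=\sqrt r$ and define
$$\alpha_0=1,\qquad \alpha_k=\alpha_{k-1}m_k/\omega_k,\qquad \beta_k=m_k/\alpha_k.$$
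By (9), $\omega_{ij}=\alpha_i\beta_j$ on every edge. Flow conservation gives $\sum_i\alpha_i\omega_{ij}=\alpha_j$ for $j>0$ and $\sum_j\omega_{ij}\beta_j=\beta_i$ for $i<d$. Hence $a=\alpha$ and $b=\beta/\beta_d$, so (3) holds with $\lambda=1/\beta_d$.

*Stability.* Let $\xi\perp\omega$, and put $h_e=\xi_e/\omega_e$. Draw a path $P$ with probability $\omega_P/f$. This is a Markov chain with transition probabilities $r_{ij}/m_i$, and it visits $i$ with probability $m_i/Q$. The sum $S=\sum_{e\in P}h_e$ has mean $\langle\omega,\xi\rangle/Q=0$. Expanding the Hessian gives
$$\xi^TM\xi=Q\operatorname{Var}S-2\|\xi\|^2.$$

Let $V_i$ be the expected remaining sum from vertex $i$. For a skip $e=(i,j)$, put $X_e=h_e+V_j-h_{i+1}-V_{i+1}$. Decompose $S$ into martingale increments. Bounding each conditional variance by the second moment about the backbone step gives
$$Q\operatorname{Var}S\le\|X\|_r^2:=\sum_{\text{skips}}r_eX_e^2.$$
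Define
$$\delta_k=V_{k-1}-h_k-V_k=\frac1{m_{k-1}}\sum_{\text{skips from }k-1}r_eX_e.$$
Cauchy–Schwarz and (10) give $\sum_k\delta_k^2\le3\|X\|_r^2/22^2$. Telescoping gives
$$X_e=h_e-\sum_{k=i+1}^jh_k-\sum_{k=i+2}^j\delta_k.$$
For any sequence $g$, the second bound in (10) gives
$$\sum_{\text{skips }(i,j)}r_{ij}\Big(\sum_{k=i+1}^j|g_k|\Big)^2\le6\sum_kg_k^2.$$
Therefore
$$\|X\|_r\le\|\xi_{\rm skips}\|+\sqrt{6/22}\,\|\xi_{\rm backbone}\|+\tfrac{\sqrt{18}}{22}\|X\|_r.$$
As $\sqrt{18}/22<1/5$, we obtain $\|X\|_r^2\le\frac{25}{16}\cdot\frac{28}{22}\|\xi\|^2$. Hence $\xi^TM\xi\le-\|\xi\|^2/88$. □

**Sharpness.** For a fixed quotient, (9) gives $r_e\sim Q^{2-n_e}$ as $Q\to\infty$, so the exponent is optimal.

For the constant, take $f=\omega_1\omega_2\omega_3+\omega_{03}$. Backbone weights $x>0$ and skip weight $1/x$ give a routing state with $\lambda=x$. The matrix $M$ acts as $-2$ on backbone vectors of sum zero. On the remaining tangent vector $(1,1,1,-3x^2)$, its form equals $3-9x^4$. At $x^4=1/3$ the state is therefore stable, and $r_{03}=\sqrt3=4/Q$.

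**Proof of Corollary 1.** The objective is analytic and coercive, so every trajectory converges to a critical point (Absil et al., 2005). The initializations whose limit has a negative Hessian eigenvalue form a null set (Bah et al., 2022). Consider any other limit.

Write $F=\sum_vB_vw_{\mathsf iv}$, where $B_v$ maps vertex $v$ to the output, and put $R=-\nabla\ell(F)$. Stationarity gives $\mu w_{\mathsf iv}=B_v^TR$, and hence
$$\mu\sum_vw_{\mathsf iv}^Tw_{\mathsf iv}=R^TF.$$
So every input weight vanishes on $\ker F$. Symmetrically, every output weight has image in $\operatorname{im}F$. If $F=0$, all activations after the input vanish, and stationarity gives $w=0$.

If $F$ has rank one, restrict the weights to its input and output directions, oriented so that $f>0$. On this linear subspace the objective is $\phi(f)+\frac\mu2\|w\|^2$ for a scalar network $f$. Stationarity gives $\phi'\nabla f=-\mu w$, and so $\phi'f=-\mu Q<0$. Thus (3) holds with $\lambda=-\mu/\phi'$. On $w^\perp$ the Hessian form of the objective is $-\mu M$, which proves (4). □

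## C ESCAPE AND ASYMPTOTIC ROUTING WITH SIGNED WEIGHTS

We use the following special case of non-oscillation for definable potentials.

**Fact 1 (arXiv:2612.33902).** *Let $U:\mathbb R^n\to\mathbb R$ be semialgebraic and $C^2$. Let $z(t)$ solve $\dot z=-\nabla U(z)$ and converge as $t\to\infty$. Then every polynomial eventually has constant sign (positive, zero, or negative) along $z(t)$.*

**Lemma 2.** *Almost every trajectory of (2), and every positive trajectory, is unbounded.*

*Proof.* We use Poincaré's recurrence argument. By (1), the flow preserves volume. Let $Z$ be the compact set of points whose forward orbit stays in a given closed ball. The time-one map $\varphi$ sends $Z$ into itself with the same volume, so $\int_Zf\circ\varphi=\int_Zf$. But $f\circ\varphi>f$ off the critical set of $f$, which is null. Hence $Z$ is null.

On a positive trajectory all weights increase, so $\dot w_e\ge\partial_ef(w(0))>0$. □

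Now fix an unbounded trajectory. Conservation of charges, applied in topological order, gives $\|w\|^2\le C(Q+1)$. Since $\dot Q=2f$ and $f$ is nondecreasing, eventually $f>0$ and $Q$ increases to infinity. Put
$$\tau=\log Q,\qquad x=w/\sqrt Q,\qquad y=\sqrt Q\,\nabla\log f.$$
Then $x$ is bounded. With primes denoting $d/d\tau$,
$$x'=\tfrac12(y-x),\qquad(\log f)'=\tfrac12\|y\|^2. \tag{11}$$

**Lemma 3.** *An unbounded trajectory eventually stays inside or outside any given semialgebraic set. Consequently, every semialgebraic function defined along its tail has a limit in $[-\infty,\infty]$.*

*Proof.* Summing over input edges gives $\sum x_ey_e=\sum x_e^2=1$, so $\|y\|\ge1$. By (11), eventually $f\ge c\|w\|$ for some $c>0$.

Apply the inversion $z=w/\|w\|^2$, and let $g(z)=f(z/\|z\|^2)$. Along the trajectory, $z\to0$ and $\|z\|g(z)\ge c$. Choose a semialgebraic $C^2$ function $\chi$ equal to zero below $c/4$ and to one above $c/2$. Define
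$$U(z)=\chi\big(\|z\|g(z)\big)\,g(z)^{-N},$$
with value zero at the origin and wherever the cutoff vanishes.

On the support of the cutoff, $1/g=O(\|z\|)$. Near the origin, the derivatives of $g$ and $\|z\|$ up to order two are bounded by a fixed power of $1/\|z\|$. For large $N$, the function $U$ and its first two derivatives are therefore $O(\|z\|^2)$. Thus $U$ is semialgebraic and $C^2$.

Inversion is conformal, so the inverted curve is a reparametrized trajectory of $-\nabla U$. It takes infinite time to reach the equilibrium $0$. A polynomial in $w$ becomes a polynomial in $z$ after multiplication by an even power of $\|z\|$. Fact 1 now gives the first claim, and applying that claim to sublevel sets gives the second. □

**Proposition 1 (Signed routing convergence).** *Along every unbounded trajectory, $x$ and $y$ have a common limit $x_\star$. All complete paths in its support $H$ have one length $d$, and $f/Q^{d/2}\to\Phi:=f(x_\star)>0$. The vector $x_\star$ is a routing state of the graph $H$, with $\lambda=\Phi$.*

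*Proof.* By Lemma 3, $x$ converges and $\|y\|$ has a limit. That limit is finite by (11), because $\log f=O(\tau)$. Thus $y$ converges. Since $x$ is bounded, (11) forces the two limits to agree.

As $c_v/Q\to0$, the numbers $s_e=(x_\star)_e^2$ form a unit flow. Let $m_v$ be its vertex masses. The usages satisfy $\pi_e=x_ey_e\to s_e$. Summing over incoming edges gives $a_vb_v/f\to m_v$. For $e=(u,v)\in H$, it follows that
$$\frac{a_uw_e}{a_v}=\frac{\pi_e}{a_vb_v/f}\longrightarrow\frac{s_e}{m_v}>0. \tag{12}$$
Multiplying along a complete path $P\subseteq H$ gives
$$w_P/f\longrightarrow\rho(P):=\prod_{(u,v)\in P}s_{uv}/m_v>0.$$
Here $\rho$ is the law of the backward random walk along $s$. It has total mass one and edge marginals $s$.

Since $w_P=Q^{|P|/2}x_P$ and $(x_\star)_P\ne0$, the ratio $f/Q^{|P|/2}$ has a finite positive limit for each such $P$. So all these paths have one length $d$. Calling the limit $\Phi$, we have $(x_\star)_P=\Phi\rho(P)$. Summing over all paths gives $f(x_\star)=\Phi$. Summing over paths through $e\in H$ gives $\partial_ef(x_\star)=\Phi(x_\star)_e$. □

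## D AVOIDANCE OF UNSTABLE LIMITS

**Nearly straight paths.** Bounded *$L$-regular cells* are defined recursively, starting from the point $\mathbb R^0$. A cell in $\mathbb R^n$ is a graph $\{x_n=g\}$ or a band $\{g<x_n<h\}$ over a cell in $\mathbb R^{n-1}$. The functions $g<h$ are $C^1$ on the base, with intrinsic gradients of norm at most $L$.

**Fact 2 (Kurdyka and Parusiński, 2006, Section 1).** *A semialgebraic set $S\subset\mathbb R\times\mathbb R^n$ with bounded fibers has a finite semialgebraic partition with the following property. For each piece, after an orthogonal change of coordinates in $\mathbb R^n$, all nonempty fibers are $L$-regular cells with a common constant $L$.*

We need to control the direction of a connecting path as well as its length.

**Lemma 4.** *For such a set $S$ and any $\varepsilon>0$, there is a finite semialgebraic partition with the following property. Any two points $w,\tilde w$ in one fiber of one piece are joined within it by a Lipschitz path $\gamma:[0,1]\to\mathbb R^n$ satisfying, almost everywhere,*
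$$\|\dot\gamma-(\tilde w-w)\|\le\varepsilon\|\tilde w-w\|.$$

*Proof.* Use induction on $n$; the case $n=0$ is trivial. Take a piece from Fact 2. The fiberwise gradients of $g,h$ are bounded semialgebraic maps. Partition the base so that each is within $\delta$ of a constant vector on each part. Refine these parts by induction with tolerance $\delta$, and partition the piece accordingly.

Put $l=\|\tilde w-w\|$, and join the projections of the two points by the inductive path $\beta$. The derivatives of $g\circ\beta$ and $h\circ\beta$ lie within $(L+1)\delta l$ of constants. Each therefore has essential oscillation at most $\sigma=2(L+1)\delta l$.

For a graph, take $g\circ\beta$ as the last coordinate. Its derivative is within $\sigma$ of its mean.

For a band, let $z$ interpolate the last coordinates linearly. Choose $\eta>0$ so small that $g\circ\beta+\eta<h\circ\beta-\eta$ throughout, and so that $z$ lies strictly between these bounds at both endpoints. Clip $z$ to the bounds. If the lower bound is ever reached, the derivative of $z-g\circ\beta$ takes both signs, so its absolute value is at most $\sigma$ almost everywhere. The same holds for the upper bound. The clipped function thus has derivative within $\sigma$ of $\dot z$.

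In both cases the total error is at most $(2L+3)\delta l$. Take $\delta=\varepsilon/(2L+3)$. □

**The routing Jacobian.** Where $f>0$, define the symmetric matrices
$$K=Q\nabla^2f/f,\qquad J=Q\nabla^2\log f-I=K-yy^T-I.$$
By (1),
$$\operatorname{tr}J=-\|y\|^2-|\mathcal E|. \tag{13}$$
In particular, the operator norm satisfies $\|J\|\ge1$. By Lemma 3, $\hat J=J/\|J\|$ converges along every unbounded trajectory. Call the trajectory *exceptional* if this limit has a positive eigenvalue.

**Proposition 2.** *Let $W$ be $\mathbb R^{\mathcal E}$ or one of the manifolds $W_c^+$. The initial points of exceptional trajectories form a null subset of $W$.*

*Proof. A countable reduction.* Let $J_0$ be symmetric with norm one and top eigenvalue $\nu_1>0$. Let $\Pi$ project onto its top eigenspace, and let $\nu_2<\nu_1$ bound its other eigenvalues from above. Put $\kappa=\nu_1/4$, and choose $\varepsilon>0$ with
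$$2\varepsilon+2\varepsilon/\kappa<\min\{\nu_1/2,\ (\nu_1-\nu_2)(1-\kappa^2)\}. \tag{14}$$
Countably many of the open balls $B(J_0,\varepsilon)$ cover all exceptional limits. For each such ball and each positive integer $N$, apply Lemma 4 to
$$S=\{w:\ f>0,\ \|w\|^2\le NQ,\ \|\hat J-J_0\|<\varepsilon\},$$
fibered by the value of $Q$. By Lemma 3, each exceptional trajectory eventually stays in one piece of one such set.

Fix a piece and a positive integer $q$, and let $Y=W\cap\{Q=q,\ f>0\}$. Since $\dot Q=2f$, this is a hypersurface of $W$ transverse to the flow. Let $Z\subset Y$ consist of the points whose forward trajectories are unbounded and remain in the piece. The flow sweeps a null subset of $Y$ into a null subset of $W$, so it suffices to show that $Z$ is null in $Y$.

*A cone condition.* Take distinct points of $Z$, and compare their trajectories at equal values of $Q$. Put $\Delta=\tilde x-x\ne0$, and let $\gamma$ be the path from Lemma 4. By (11),
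$$\Delta'=\frac1{2\sqrt Q}\int_0^1J(\gamma)\dot\gamma=\frac\Lambda2(J_0\Delta+E),$$
where
$$\Lambda=\int_0^1\|J(\gamma)\|\ge1,\qquad\|E\|\le2\varepsilon\|\Delta\|.$$
The bound on $E$ holds however much $\|J\|$ varies along $\gamma$, because Lemma 4 controls $\dot\gamma$ pointwise.

Writing $p=\|\Pi\Delta\|/\|\Delta\|$, we obtain, for $p>0$,
$$(\log\|\Pi\Delta\|)'\ge\tfrac\Lambda2(\nu_1-2\varepsilon/p),$$
$$(\log\|\Delta\|)'\le\tfrac\Lambda2\big(\nu_1-(\nu_1-\nu_2)(1-p^2)+2\varepsilon\big).$$
By (14), $p'>0$ whenever $p=\kappa$. So the condition $p\ge\kappa$ persists once it holds, and it forces $(\log\|\Pi\Delta\|)'\ge\nu_1/4$. This contradicts $\|\Delta\|\le2\sqrt N$. Hence
$$\|\Pi(\tilde w-w)\|<\kappa\|\tilde w-w\|\qquad\text{for distinct }w,\tilde w\in Z. \tag{15}$$

*A missing tangent direction.* Every normal vector to $Y$ has the form $\xi_e=h_ew_e$, where $h_{uv}=\phi_u-\phi_v$ and $\phi_{\mathsf o}=0$. When $W=\mathbb R^{\mathcal E}$, only $\phi_{\mathsf i}$ can be nonzero. The rescaling $w_e\mapsto e^{\theta h_e}w_e$ adds $\theta\phi_{\mathsf i}$ to $\log f$. Differentiating twice gives
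$$\xi^T(\nabla^2\log f)\,\xi=-\sum_e\pi_eh_e^2.$$
This equals $-\phi_{\mathsf i}^2$ when $W=\mathbb R^{\mathcal E}$. It is nonpositive on $W_c^+$ because all usages are positive there. In both cases, the form of $\hat J$ is nonpositive on the normal space.

Fix $w\in Z$. Split a unit top eigenvector of $J_0$ into parts tangent and normal to $Y$, as $\psi=\psi_T+\psi_N$. Then
$$\nu_1-\varepsilon\le\psi^T\hat J\psi-\psi_N^T\hat J\psi_N\le2\|\psi_T\|.$$
Thus $\|\psi_T\|>\kappa$, and
$$\|\Pi\psi_T\|\ge\langle\psi,\psi_T\rangle=\|\psi_T\|^2>\kappa\|\psi_T\|.$$
By (15), $Z$ misses an open cone about a tangent direction at $w$. No point of $Z$ is therefore a point of outer density one. The Lebesgue density theorem shows that $Z$ is null. □

**Proof of Theorem 2.** By Lemma 2 and Proposition 2, we may assume that the trajectory is unbounded and not exceptional. Let $x_\star,H,d,\Phi$ be given by Proposition 1.

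*The Jacobian is bounded.* The limit of $\hat J$ is negative semidefinite with norm one, so its trace is at most $-1$. By (13), $\|J\|=\operatorname{tr}J/\operatorname{tr}\hat J$ has a finite limit. Hence
$$K\longrightarrow K_\star\preceq I+x_\star x_\star^T. \tag{16}$$

*Vanishing edges decouple.* For $e\ne e'$, let $\pi_{ee'}$ be the sum of $w_P/f$ over the paths that use $e$ before $e'$. Put $\pi_{e'e'}=\pi_{e'}$. For distinct edges,
$$\pi_{ee'}+\pi_{e'e}=x_ex_{e'}K_{ee'},$$
and by acyclicity one term on the left vanishes identically.

Fix $e'\in H$. Since $K$ is bounded, $\pi_{ee'}\to0$ for every $e\notin H$. For $e=(u,v)\in H\setminus\{e'\}$, splitting paths at $v$ gives
$$\pi_{ee'}=\frac{a_uw_e}{a_v}\sum_{e''\text{ leaving }v}\pi_{e''e'}.$$
By (12), the limits satisfy a recursion on $H$ with coefficients $s_e/m_v$ and with value $s_{e'}$ at $e'$. It has a unique solution, obtained in reverse topological order. The network $H$ with weights $x_\star$ has usages $s$, so it satisfies the same recursion. Both Hessians have zero diagonal, and therefore
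$$(K_\star)_{ee'}=\partial_e\partial_{e'}f(x_\star)/\Phi\qquad(e,e'\in H).$$

*The limit is a chain.* Apply (16) to vectors supported on $H$ and orthogonal to $x_\star$. This shows that $x_\star$ is a stable routing state of $H$. By Theorem 1(a), it lifts positive weights on a quotient. The quotient has no skips, because all complete paths in $H$ have length $d$. Each backbone edge therefore carries the whole unit flow. So $x_\star$ is a unit chain, and $\Phi=f(x_\star)=1$.

Finally, suppose that $(u,v)\in H$ and that $\Gamma$ contains $u\to z\to v$. Then
$$|K_{uz,zv}|=Q|a_ub_v|/f=\sqrt Q\,|y_{uv}|\longrightarrow\infty,$$
which contradicts (16). □
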